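# Error estimates for a semilinear elliptic control problem on anisotropic and strongly graded meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A box-constrained control problem for a monotone semilinear elliptic equation on a convex $C^{1,1}$ domain is discretized by piecewise constant controls and piecewise linear states. Under the usual smoothness and second order assumptions, we prove the $O(h)$ maximum norm estimate for the controls without quasi-uniformity of the meshes. In two dimensions the maximum angle condition suffices, whatever the sizes and aspect ratios of the elements. In three dimensions, let the meshes be shape regular and let the derivative of the cost with respect to the state lie in $L^p$, $3<p<\infty$. Then it suffices that the smallest diameter satisfies $h_{\min}\ge ch^{3-6/p}$, and this exponent cannot be raised. We also construct shape regular tetrahedral meshes with $h\to0$ on which the discrete controls of a problem with smooth data do not converge uniformly, and on which the finite element solutions of a Poisson problem are unbounded.

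**Keywords:** Distributed control, semilinear elliptic equation, maximum norm error estimates, maximum angle condition, graded meshes.

**AMS subject classification:** 49M25, 65N15, 65N30, 65N50

## 1 Introduction

We consider finite element approximations of the problem

$$
(P)\qquad \min\ J(u)=\int_\Omega L(x,y_u(x),u(x))\,dx,\qquad u\in U^{ad}=\{u\in L^\infty(\Omega)\mid \alpha\le u\le\beta\},
$$

where $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, has boundary $\Gamma$, and the state $y_u$ solves

$$
Ay+f(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}
$$

Arada, Casas and Tröltzsch [3, Theorems 9 and 10] studied piecewise constant discrete solutions $\bar u_h$ converging to a solution $\bar u$ that satisfies a second order sufficient condition. They proved

$$
\|\bar u-\bar u_h\|_{L^2(\Omega)}\le Ch,\qquad \|\bar u-\bar u_h\|_{L^\infty(\Omega)}\le Ch^\lambda ,
$$

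with $\lambda=2-n/2$ in general and $\lambda=1$ for meshes of nonnegative type. Their meshes are shape regular and quasi-uniform. Piecewise constants do not allow a better order than $h$ in general, and we ask on which meshes this order is attained. We keep the assumptions of [3] on the data and on $\bar u$, and the usual $O(h^2)$ approximation of the boundary.

The first part of the paper contains the positive results (Theorem 5).

- For $n=2$, both errors are $O(h)$ on every family of triangulations whose angles stay away from $\pi$.
- For $n=3$, let the meshes be shape regular, let $D_yL$ be bounded by a function in $L^p$, $3<p<\infty$, and assume $h^{5-6/p}/h_{\min}\to0$. Then the $L^2$ error is $O(h)$, and the pointwise error on an element of diameter $h_T$ is at most $C\big(h+h^{2-3/p}(h/h_T)^{1/2}\big)$. This is $O(h)$ if $h_{\min}\ge ch^{3-6/p}$.

The second part shows that neither of the exponents $3-6/p$ and $5-6/p$ can be raised in the class of shape regular families (Theorem 6). Without a lower bound on $h_{\min}$, uniform convergence can fail even for $C^\infty$ data.

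We now turn to earlier work. Maximum norm estimates for local solutions are given in [7], and an abstract $L^2$ theory in [8]. Higher orders are reached by postprocessing [20] or by leaving the control undiscretized [16]. Quasi-uniformity has remained the customary hypothesis, also in recent papers such as [17]. The closest exception known to us is [2], which treats a linear-quadratic problem on planar meshes graded towards corners by a prescribed law.

The obstacle is the maximum norm estimate for the linear equation. On quasi-uniform meshes it is classical [6, 18, 21, 24], and we do not claim $\lambda=1$ as new in that case. Results for other meshes assume a slowly varying mesh size [10, 13] or sign conditions on the stiffness matrix [9, 11]. In the plane, the discrete Sobolev inequality gives the desired bound up to a factor $(1+|\log\min_T|T||)^{1/2}$. For shape regular planar meshes one may also adapt Meyers' perturbation argument, cf. [6, Section 8.6]. Some restriction on large angles is needed, since otherwise the method can diverge [4, 23].

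Two ingredients are new to our knowledge.

The first is a maximum norm stability estimate in the plane whose constant depends on the mesh only through its largest angle (Theorem 1). It uses the logarithmic test function of the continuous theory [14, Section 8.5]. Interpolated nonlinear test functions occur in [9, 11] under sign conditions. We replace these conditions by the Courant–Lebesgue argument and a continuation in a parameter.

The second is a self-similar tetrahedral mesh carrying discrete harmonic functions that grow like $r^{-\gamma}$, for any prescribed $\gamma<1/2$. It exploits the locking caused by flat elements, known since [4]. Nested meshes were used against the $L^2$ projection in [22], and violations of the strict discrete maximum principle are studied in [12]. We know no earlier example of maximum norm divergence for the Poisson equation with smooth data on shape regular meshes.

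The upper bound in three dimensions follows the weighted norm method of Natterer [21] and Nitsche. The passage to the control problem combines standard arguments with the elliptic reconstruction of [19].

## 2 General assumptions and notation

The domain $\Omega$ is bounded, convex and of class $C^{1,1}$, and $\alpha<\beta$ are real numbers. The operator $Ay=-\sum_{i,j}D_i(a_{ij}D_jy)$ has Lipschitz coefficients and ellipticity constant $m_0>0$. Its bilinear form is $a(y,\chi)=\int_\Omega\sum_{i,j}a_{ij}D_jy\,D_i\chi\,dx$. We fix $p\in(n,\infty)$ and adopt the hypotheses of [3].

**A1** - The function $f$ is measurable in $x$, and nondecreasing and of class $C^2$ in $y$. For $y$ in a bounded set, $f$, $D_yf$, $D_{yy}f$ are bounded and $D_{yy}f$ is Lipschitz in $y$, uniformly in $x$.

**A2** - The function $L$ is measurable in $x$ and of class $C^2$ in $(y,u)$, with $D_{uu}L\ge m>0$. For $(y,u)$ in a bounded set, the following hold uniformly:

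- $|L|$ is bounded by a function in $L^2(\Omega)$, and $|D_yL|$ by a function in $L^p(\Omega)$;
- $D_uL$ is Lipschitz in $x$;
- the Hessian of $L$ in $(y,u)$ is bounded and Lipschitz in $(y,u)$.

The norm of $L^r(D)$ is $\|\cdot\|_{r,D}$, and $D$ is omitted when $D=\Omega$. The mean value of $v$ over $T$ is $\langle v\rangle_T$. The constants $c,C>0$ do not depend on the individual mesh. We use that $A$ and $A^*$ map $W^{2,r}(\Omega)\cap H^1_0(\Omega)$ isomorphically onto $L^r(\Omega)$ for $2\le r<\infty$ [14, Theorem 9.15]. We also use $H^2(\Omega)\subset C(\overline\Omega)$ and $W^{2,p}(\Omega)\subset C^1(\overline\Omega)$.

## 3 State equation, adjoint equation and optimality conditions

The adjoint state $\varphi_u\in H^1_0(\Omega)$ solves

$$
A^*\varphi+D_yf(\cdot,y_u)\varphi=D_yL(\cdot,y_u,u).
$$

We quote the following facts from [3, Sections 3 and 4]. For $u,v\in U^{ad}$,

$$
\|y_u\|_{W^{2,p}}+\|\varphi_u\|_{W^{2,p}}\le C,\qquad \|y_u-y_v\|_\infty+\|\varphi_u-\varphi_v\|_\infty\le C\|u-v\|_2. \tag{3.1}
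$$

Weak* convergence of controls implies uniform convergence of the states. Problem $(P)$ has solutions, and every solution $\bar u$ is Lipschitz. The Lipschitz function $\bar d=\varphi_{\bar u}+D_uL(\cdot,y_{\bar u},\bar u)$ satisfies $J'(\bar u)v=\int_\Omega\bar d\,v\,dx$ and

$$
\bar d(x)(t-\bar u(x))\ge0\qquad\forall\,t\in[\alpha,\beta],\ x\in\Omega. \tag{3.2}
$$

The formula for $J''$ in [3, Section 9] and **A1**-**A2** give, for $u\in U^{ad}$,

$$
|J''(u)(v_1,v_2)|\le C\|v_1\|_2\|v_2\|_2,\qquad |(J''(u)-J''(\bar u))v^2|\le C\|u-\bar u\|_\infty\|v\|_2^2. \tag{3.3}
$$

The second order condition of [3] is the following.

**(SSC)** There are $\delta,\tau>0$ such that $J''(\bar u)v^2\ge\delta\|v\|_2^2$ for all $v\in L^\infty(\Omega)$ with $v\ge0$ on $\{\bar u=\alpha\}$, $v\le0$ on $\{\bar u=\beta\}$, and $v=0$ on $\{|\bar d|\ge\tau\}$.

We recall its standard consequence.

**Lemma 1** *If a solution $\bar u$ satisfies (SSC), there is $r>0$ such that $J(u)\ge J(\bar u)+\frac\delta8\|u-\bar u\|_2^2$ for all $u\in U^{ad}$ with $\|u-\bar u\|_\infty\le r$.*

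*Proof.* Write $u-\bar u=v_0+v_1$, where $v_1$ is the part supported in $\{|\bar d|\ge\tau\}$. By (3.2), $J'(\bar u)(u-\bar u)\ge\frac\tau r\|v_1\|_2^2$. By (SSC) and (3.3), on the segment from $\bar u$ to $u$,

$$
J''(\cdot)(u-\bar u)^2\ge\tfrac\delta2\|v_0\|_2^2-C\|v_1\|_2^2-Cr\|u-\bar u\|_2^2 .
$$

Taylor's formula gives the claim for small $r$. □

## 4 Finite-element approximation of (P)

Let $\mathcal T_h$ be a conforming simplicial mesh of a polytope $\Omega_h\subset\Omega$. Put $h_T=\operatorname{diam}T$, $h=\max_Th_T$, $h_{\min}=\min_Th_T$ and $\Sigma_h=\Omega\setminus\Omega_h$. We consider families with $h\to0$ that satisfy the following conditions.

**(M1)** The vertices of $\partial\Omega_h$ lie on $\Gamma$, and $\operatorname{dist}(x,\Gamma)\le Ch^2$ on $\Sigma_h$.

**(M2)** If $n=2$, all angles are at most a fixed $\vartheta_0<\pi$. If $n=3$, the family is shape regular, that is, every $T$ contains a ball of radius $ch_T$.

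The meshes of [3] satisfy both conditions. The local error will be measured by

$$
\varepsilon_T=\begin{cases}h,&n=2,\\ h+h^{2-3/p}(h/h_T)^{1/2},&n=3,\end{cases}\qquad\qquad \varepsilon_h=\max_T\varepsilon_T. \tag{4.1}
$$

For $n=3$, the condition $\varepsilon_h\to0$ means $h^{5-6/p}/h_{\min}\to0$.

Distribute $\Sigma_h$ among the elements so that $\Omega$ is partitioned into measurable sets $\hat T\supset T$ of diameter at most $Ch$. Let $U_h^{ad}$ be the set of controls in $U^{ad}$ that are constant on each $\hat T$, and put $\Pi_hu|_{\hat T}=\langle u\rangle_T$. Let $V_h$ be the space of continuous piecewise linear functions vanishing outside $\Omega_h$. For $u\in U^{ad}$, the discrete state $y_h=y_h(u)$ and the discrete adjoint state $\varphi_h=\varphi_h(u)$ are the unique elements of $V_h$ such that, for all $\chi\in V_h$,

$$
a(y_h,\chi)=\int_\Omega(u-f(x,y_h))\chi\,dx,\qquad a(\chi,\varphi_h)=\int_\Omega\big(D_yL(x,y_h,u)-D_yf(x,y_h)\varphi_h\big)\chi\,dx .
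$$

The discrete problem is

$$
(P_h)\qquad\min\ J_h(u_h)=\int_{\Omega_h}L(x,y_h(u_h),u_h)\,dx,\qquad u_h\in U_h^{ad}.
$$

It has solutions by compactness. If $\bar u_h$ is one of them, its value $t_T$ on $\hat T$ satisfies

$$
\big\langle\varphi_h(\bar u_h)+D_uL(\cdot,y_h(\bar u_h),t_T)\big\rangle_T\,(t-t_T)\ge0\qquad\forall\,t\in[\alpha,\beta]. \tag{4.2}
$$

Let $I_h$ be nodal interpolation, extended by zero to $\Sigma_h$. Under (M2) we have [1, 4, 6]

$$
\|\nabla(v-I_hv)\|_{r,T}\le Ch_T\|D^2v\|_{r,T},\qquad 2\le r<\infty. \tag{4.3}
$$

For $n=3$ we also have $\|v-I_hv\|_{2,T}\le Ch_T^2\|D^2v\|_{2,T}$. Condition (M1) and the usual boundary strip inequality give

$$
\|v\|_{1,\Sigma_h}\le Ch^2\|v\|_{W^{1,1}(\Omega)}. \tag{4.4}
$$

Define the Ritz projections onto $V_h$ by $a(y-R_hy,\chi)=0$ and $a(\chi,y-R_h^*y)=0$ for all $\chi\in V_h$. Apply (4.3) in $\Omega_h$ and (4.4) to $|\nabla y|^2$. Céa's lemma and duality then yield

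$$
\|y-R_hy\|_2+h\|\nabla(y-R_hy)\|_2\le Ch^2\|y\|_{H^2},\qquad y\in H^2(\Omega)\cap H_0^1(\Omega). \tag{4.5}
$$

All statements about $R_h$ hold equally for $R_h^*$.

## 5 Maximum norm estimates for the Ritz projection

### 5.1 Stability in two dimensions

**Theorem 1** *Let $n=2$, $p>2$, and let all angles of $\mathcal T_h$ be at most $\vartheta_0<\pi$. If $\xi\in V_h$ and $F\in L^p(\Omega_h)^2$ satisfy $a(\xi,\chi)=\int_{\Omega_h}F\cdot\nabla\chi\,dx$ for all $\chi\in V_h$, then*

$$
\|\xi\|_\infty\le C\|F\|_{p,\Omega_h}.
$$

*The constant depends only on $\Omega$, $p$, $\vartheta_0$, $m_0$ and $\max\|a_{ij}\|_\infty$.*

*Proof.* It suffices to bound $M=\max\xi\ge0$. Extend $\xi$ by zero to $\mathbb R^2$. For $k>M$ put

$$
t=1-\xi/k>0,\qquad w_k=-\log t\in H_0^1(\Omega),\qquad\text{so that}\quad\nabla w_k=\frac{\nabla\xi}{kt}.
$$

*Step 1. If $\|\nabla w_k\|_2$ is small, then $t$ is nearly constant on every triangle.* Consider an edge of length $l$ along which $t$ increases from $t_0$ to $(1+q)t_0$. For $l/6<r<l/2$, the circle $C_r$ of radius $r$ about its midpoint meets both outer thirds of the edge. At these two points the values of $w_k$ differ by at least $\log\frac{3+2q}{3+q}$. Integration along a half circle gives, for almost every such $r$,

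$$
\Big(\log\frac{3+2q}{3+q}\Big)^2\le\pi r\int_{C_r}|\nabla w_k|^2\,ds .
$$

We divide by $\pi r$ and integrate in $r$. Since $\pi/\log3<4$, this gives $\log\frac{3+2q}{3+q}\le2\|\nabla w_k\|_2$. The left side increases with $q$. Hence, for each $q_0\in(0,1]$, there is $c_0\in(0,1]$ depending only on $q_0$ such that

$$
\|\nabla w_k\|_2\le c_0\quad\Longrightarrow\quad\max_Tt\le(1+q_0)\min_Tt\qquad\forall\,T\in\mathcal T_h. \tag{5.1}
$$

*Step 2. An improved bound.* Assume $\|\nabla w_k\|_2\le c_0$, and set $\chi=I_h(t^{-1}-1)\in V_h$. Let $T$ have vertices $x_0,x_1,x_2$, with the largest angle $\vartheta\in[\pi/3,\vartheta_0]$ at $x_0$. Let $\nu_i$ be the unit vector from $x_0$ to $x_i$. Then

$$
\nabla\chi\cdot\nu_i=\frac{\nabla\xi\cdot\nu_i}{k\,t(x_0)t(x_i)},\qquad i=1,2 .
$$

By (5.1), $|(kt^2\nabla\chi-\nabla\xi)\cdot\nu_i|\le3q_0|\nabla\xi|$ throughout $T$. Consequently,

$$
|kt^2\nabla\chi-\nabla\xi|\le\frac{6q_0}{\sin\vartheta}|\nabla\xi|\quad\text{on }T .
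$$

We can therefore fix $q_0$, depending only on $\vartheta_0$, $m_0$ and $\max\|a_{ij}\|_\infty$, so that

$$
a(\xi,\chi)\ge\frac{m_0}2\int_\Omega\frac{|\nabla\xi|^2}{kt^2}\,dx=\frac{m_0k}2\|\nabla w_k\|_2^2,\qquad|\nabla\chi|\le2e^{w_k}|\nabla w_k| .
$$

Let $1/r=1/2-1/p$. Since $\|\nabla w_k\|_2\le1$, Trudinger's inequality [14, Theorem 7.15] gives $\|e^{w_k}\|_r\le C$. Testing the equation with $\chi$ and using Hölder's inequality, we find

$$
\|\nabla w_k\|_2\le c_0\quad\Longrightarrow\quad\|\nabla w_k\|_2\le C_0\|F\|_{p,\Omega_h}/k. \tag{5.2}
$$

*Step 3. Continuation in $k$.* Suppose that $M>2C_0\|F\|_{p,\Omega_h}/c_0$. The function $k\mapsto\|\nabla w_k\|_2$ is continuous on $(M,\infty)$ and tends to zero at infinity. By (5.2) it takes no value in $(c_0/2,c_0]$. It is therefore at most $c_0/2$ for all $k>M$.

Every vertex is joined by a path of edges to the boundary, where $t=1$. Thus (5.1) gives $1-M/k\ge(1+q_0)^{-N}$ for all $k>M$, where $N$ is the number of edges. This is false for $k$ close to $M$. □

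### 5.2 A pointwise estimate in two and three dimensions

For $n=3$ we use the weight $\sigma(x)=(|x-x_0|^2+\theta^2h^2)^{1/2}$, where $x_0\in\overline\Omega$, $\theta\ge1$ and $\theta h\le1$. It satisfies $|D^j\sigma^t|\le C\sigma^{t-j}$ and $\max_T\sigma\le2\min_T\sigma$. Until $\theta$ is fixed, constants do not depend on $\theta$ or $x_0$.

**Lemma 2** *Let $n=3$ and $1/2<s<3/2$. If $w\in H_0^1(\Omega)$ solves $A^*w=g\in L^2(\Omega)$, then*

$$
\|\sigma^sD^2w\|_2+\|\sigma^{s-1}\nabla w\|_2\le C\|\sigma^sg\|_2 .
$$

*Proof.* The Green function is bounded by $C|x-x'|^{-1}$ [15]. For $2<t<3$ one has

$$
\int_{\mathbb R^3}|x-x'|^{-1}\sigma(x')^{-t}\,dx'\le C\sigma(x)^{2-t}.
$$

Using this with $t=s+3/2$ and the Cauchy–Schwarz inequality, we get

$$
w(x)^2\le C\sigma(x)^{1/2-s}\int_\Omega|x-x'|^{-1}\sigma(x')^{s+3/2}g(x')^2\,dx' .
$$

Multiply by $\sigma(x)^{2s-4}$, integrate, and use the same bound with $t=7/2-s$. This gives $\|\sigma^{s-2}w\|_2\le C\|\sigma^sg\|_2$. Testing the equation with $\sigma^{2s-2}w$ now bounds $\|\sigma^{s-1}\nabla w\|_2$. Finally,

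$$
|A^*(\sigma^sw)|\le\sigma^s|g|+C\big(\sigma^{s-1}|\nabla w|+\sigma^{s-2}|w|\big),
$$

and the $H^2$ estimate for $\sigma^sw$ completes the proof. □

**Theorem 2** *Assume (M1)-(M2). For small $h$, all $y\in W^{2,p}(\Omega)\cap H_0^1(\Omega)$ and all $T\in\mathcal T_h$,*

$$
\|y-R_hy\|_{\infty,\hat T}\le C\varepsilon_T\|y\|_{W^{2,p}}. \tag{5.3}
$$

*Proof.* Let $\|y\|_{W^{2,p}}=1$, $\zeta=y-I_hy$ and $\xi=I_hy-R_hy\in V_h$. Since $y$ is Lipschitz, $|\zeta|\le Ch$ in $\Omega$ and $|\zeta|\le Ch^2$ in $\Sigma_h$. It remains to bound $\xi$ on $T$. We have $a(\xi,\chi)=-a(\zeta,\chi)$ for $\chi\in V_h$. For $n=2$, Theorem 1 and (4.3) give $\|\xi\|_\infty\le Ch$.

Let $n=3$. Choose $x_0\in T$ and $s$ with $3/2-3/p<s<3/2$, and put $E=h^{3/2-3/p-s}\ge1$. Hölder's inequality gives $\|\sigma^{-s}D^2y\|_2\le CE$, and $\|\sigma^{-s}\|_2\le C$. Hence

$$
\|\sigma^{-s}\zeta\|_2+h\|\sigma^{-s}\nabla\zeta\|_{2,\Omega_h}\le Ch^2E. \tag{5.4}
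$$

*Step 1. Energy estimate.* Put $X=\|\sigma^{-s}\nabla\xi\|_2$, $Y=\|\sigma^{-s-1}\xi\|_2$ and $\chi=I_h(\sigma^{-2s}\xi)$. Since $D^2\xi=0$ on each element and $h\le\sigma/\theta$, estimate (4.3) gives

$$
\|\sigma^s\nabla(\sigma^{-2s}\xi-\chi)\|_2\le C\theta^{-1}(X+Y).
$$

Therefore

$$
\begin{aligned}
m_0X^2&\le a(\xi,\sigma^{-2s}\xi-\chi)-a(\zeta,\chi)+CXY\\
&\le C(\theta^{-1}X+hE)(X+Y)+CXY .
\end{aligned}
$$

For large $\theta$ this implies $X\le C(Y+hE)$, and so

$$
hX\le C\theta^{-1}\|\sigma^{-s}\xi\|_2+Ch^2E. \tag{5.5}
$$

*Step 2. Duality.* Let $e=\zeta+\xi$ and $Z=\|\sigma^{-s}e\|_2$, and solve $A^*w=\sigma^{-2s}e$. Then $Z^2=a(e,w-I_hw)$. By (4.3), (5.4) and Lemma 2, the integral over $\Omega_h$ is at most $C(X+hE)hZ$. On $\Sigma_h$ we have $e=y$ and $I_hw=0$. By (4.4), the integral over $\Sigma_h$ is at most

$$
Ch^2\|\nabla w\|_{W^{1,1}}\le Ch^2\|\sigma^{-s}\|_2\big(\|\sigma^sD^2w\|_2+\|\sigma^s\nabla w\|_2\big)\le Ch^2Z .
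$$

With (5.4) we obtain $\|\sigma^{-s}\xi\|_2\le ChX+Ch^2E$. We combine this with (5.5) and fix $\theta$ large, which gives $\|\sigma^{-s}\xi\|_2+hX\le Ch^2E$.

*Step 3. Localization.* On the ball $B$ of radius $h$ about $x_0$ we have $\sigma\le Ch$. Extending $\xi$ by zero and using Sobolev's inequality,

$$
\|\xi\|_{6,B}\le C\big(\|\nabla\xi\|_{2,B}+h^{-1}\|\xi\|_{2,B}\big)\le Ch^{1+s}E=Ch^{5/2-3/p}.
$$

Since $T\subset\overline B$ and $\xi$ is affine on $T$, we conclude that

$$
\|\xi\|_{\infty,T}\le C|T|^{-1/6}\|\xi\|_{6,T}\le Ch_T^{-1/2}h^{5/2-3/p}.\qquad\square
$$

## 6 Error estimates for the state and the adjoint state

**Theorem 3** *Assume **A1**-**A2**, (M1)-(M2) and $\varepsilon_h\to0$. For small $h$, all $u\in U^{ad}$ and all $T\in\mathcal T_h$,*

$$
\|y_u-y_h(u)\|_2+\|\varphi_u-\varphi_h(u)\|_2\le Ch^2, \tag{6.1}
$$

$$
\|y_u-y_h(u)\|_{\infty,\hat T}+\|\varphi_u-\varphi_h(u)\|_{\infty,\hat T}\le C\varepsilon_T. \tag{6.2}
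$$

*Proof.* Let $M$ bound all $\|y_u\|_\infty$. Define $\tilde f$ by truncating the second argument of $f$ at $\pm(M+1)$. It is bounded, Lipschitz and nondecreasing in $y$. Let $y_h$ be the discrete state for $\tilde f$, and $\xi=R_hy_u-y_h$. Then

$$
a(\xi,\xi)+\int_\Omega\big(\tilde f(x,R_hy_u)-\tilde f(x,y_h)\big)\xi\,dx=\int_\Omega\big(\tilde f(x,R_hy_u)-\tilde f(x,y_u)\big)\xi\,dx .
$$

Monotonicity and (4.5) give $\|y_u-y_h\|_2\le Ch^2$.

Let $\hat y\in H^1_0(\Omega)$ solve $A\hat y=u-\tilde f(\cdot,y_h)$. Then

$$
y_h=R_h\hat y,\qquad\|\hat y\|_{W^{2,p}}\le C,\qquad\|\hat y-y_u\|_{H^2}\le C\|y_h-y_u\|_2\le Ch^2 .
$$

Theorem 2 gives $\|y_u-y_h\|_{\infty,\hat T}\le C\varepsilon_T$. For small $h$ we thus have $|y_h|\le M+1$, so that $y_h=y_h(u)$.

Now put $\xi=R_h^*\varphi_u-\varphi_h$. It satisfies

$$
a(\xi,\xi)+\int_\Omega D_yf(x,y_h)\xi^2\,dx=\int_\Omega g\,\xi\,dx,
$$

where

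$$
g=D_yL(\cdot,y_u,u)-D_yL(\cdot,y_h,u)+D_yf(\cdot,y_h)R_h^*\varphi_u-D_yf(\cdot,y_u)\varphi_u .
$$

Since $\|g\|_2\le Ch^2$, estimate (6.1) follows.

Finally, let $\hat\varphi\in H_0^1(\Omega)$ solve $A^*\hat\varphi=D_yL(\cdot,y_h,u)-D_yf(\cdot,y_h)\varphi_h$. Then

$$
\varphi_h=R_h^*\hat\varphi,\qquad\|\hat\varphi-\varphi_u\|_{H^2}\le Ch^2,\qquad\|\hat\varphi\|_{W^{2,p}}\le C(1+\|\varphi_h\|_\infty).
$$

By Theorem 2, $\|\varphi_h\|_\infty\le C+C\varepsilon_h(1+\|\varphi_h\|_\infty)$. Hence $\|\varphi_h\|_\infty\le C$ for small $h$, and a second application of Theorem 2 proves (6.2). □

## 7 Convergence results

**Lemma 3** *Under the assumptions of Theorem 3, let $\bar u$ solve $(P)$ and let $\bar u_h$ solve $(P_h)$. For small $h$,*

$$
J(\bar u_h)\le J(\bar u)+Ch^2, \tag{7.1}
$$

$$
\|\bar u-\bar u_h\|_{\infty,\hat T}\le C\big(\varepsilon_T+\|\bar u-\bar u_h\|_2\big)\qquad\forall\,T\in\mathcal T_h. \tag{7.2}
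$$

*Proof.* Put $c_h=\int_{\Sigma_h}L(x,0,\alpha)\,dx$. We have $|\Sigma_h|\le Ch^2$, and $|y_u|\le Ch^2$ on $\Sigma_h$. Together with **A2** and (6.1), this gives

$$
|J(u)-J_h(u)-c_h|\le Ch^2\qquad\forall\,u\in U^{ad}.
$$

Since $J_h(\bar u_h)\le J_h(\Pi_h\bar u)$, it follows that $J(\bar u_h)\le J(\Pi_h\bar u)+Ch^2$. The functions $\bar u$ and $\bar d$ are Lipschitz, so (3.3) yields

$$
J(\Pi_h\bar u)-J(\bar u)\le\int_{\Omega_h}(\bar d-\Pi_h\bar d)(\Pi_h\bar u-\bar u)\,dx+Ch^2\le Ch^2 .
$$

This proves (7.1).

For $x\in\hat T$, test (3.2) with $t_T$ and (4.2) with $\bar u(x)$. Since $D_{uu}L\ge m$, we obtain

$$
m|\bar u(x)-t_T|\le\Big|\varphi_{\bar u}(x)+D_uL(x,y_{\bar u}(x),t_T)-\big\langle\varphi_h(\bar u_h)+D_uL(\cdot,y_h(\bar u_h),t_T)\big\rangle_T\Big| .
$$

The right side is at most

$$
C\big(h+\|y_{\bar u}-y_h(\bar u_h)\|_{\infty,T}+\|\varphi_{\bar u}-\varphi_h(\bar u_h)\|_{\infty,T}\big).
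$$

Now (7.2) follows from (3.1) and (6.2). □

**Theorem 4** *Under the assumptions of Theorem 3, every sequence of solutions $\bar u_h$ of $(P_h)$ has a weakly\* convergent subsequence. The limit $\bar u$ of any such subsequence solves $(P)$, and $\|\bar u-\bar u_h\|_\infty\to0$ along it.*

*Proof.* The set $U^{ad}$ is weakly* sequentially compact, and $y_{\bar u_h}\to y_{\bar u}$ uniformly along the subsequence. Hence

$$
J(\bar u_h)\ge J(\bar u)+\int_\Omega D_uL(x,y_{\bar u},\bar u)(\bar u_h-\bar u)\,dx+\frac m2\|\bar u_h-\bar u\|_2^2-o(1).
$$

The integral tends to zero, and $\limsup J(\bar u_h)\le\min(P)$ by (7.1). Thus $\bar u$ is optimal and $\bar u_h\to\bar u$ in $L^2(\Omega)$. Estimate (7.2) gives uniform convergence. □

## 8 Error estimates for the optimal control

**Theorem 5** *Assume **A1**-**A2** and (M1)-(M2). If $n=3$, assume also $h^{5-6/p}/h_{\min}\to0$. Let solutions $\bar u_h$ of $(P_h)$ converge weakly\* to $\bar u$, and let $\bar u$ satisfy (SSC). Then, for small $h$,*

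$$
\|\bar u-\bar u_h\|_2\le Ch,\qquad\|\bar u-\bar u_h\|_{\infty,\hat T}\le C\varepsilon_T\quad\forall\,T\in\mathcal T_h,
$$

*with $\varepsilon_T$ as in (4.1). In particular,*

$$
\|\bar u-\bar u_h\|_\infty\le Ch
$$

*holds if $n=2$, and also if $n=3$ and $h_{\min}\ge ch^{3-6/p}$.*

*Proof.* By Theorem 4, Lemma 1 applies to $u=\bar u_h$ for small $h$. With (7.1) it gives $\frac\delta8\|\bar u-\bar u_h\|_2^2\le Ch^2$. We insert this into (7.2) and use $h\le\varepsilon_T$. □

**Remark 1** Quasi-uniform families satisfy $h_{\min}\ge ch\ge ch^{3-6/p}$. Theorem 5 therefore contains Theorems 9 and 10 of [3], with $\lambda=1$ in all cases. For tracking functionals with a bounded target, $p$ is arbitrary. In three dimensions it then suffices that $h_{\min}\ge ch^\mu$ for some $\mu<3$.

## 9 Sharpness in three dimensions

We use Bing's extension theorem [5, Section I.2]: *every finite simplicial complex of straight simplices in $\mathbb R^3$ is a subcomplex of a locally finite triangulation of $\mathbb R^3$ by straight simplices.* New vertices are allowed, but the given simplices are not subdivided.

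### 9.1 A self-similar mesh

Let $P_0=0$, $P_1=(-1,0,0)$, $P_2=(1,0,0)$, $P_3=(0,8,1)$, $P_4=(0,8,-1)$, and

$$
K=\operatorname{conv}\{P_1,P_2,P_3,P_4\}=\{x\mid |x_1|\le1-x_2/8,\ |x_3|\le x_2/8\}.
$$

The plane $x_1=0$ cuts $K$ into two tetrahedra. Their outer faces form a triangulation $\mathcal B$ of $\partial K$ with the five vertices $P_0,\dots,P_4$. Define the *kink*

$$
\kappa(v)=v(P_1)+v(P_2)-2v(P_0).
$$

A piecewise linear function on $\mathcal B$ is the trace of an affine function exactly when its kink vanishes.

Fix $\gamma\in(0,1/2)$, $\rho=1/100$, and $\Lambda$ with $\rho^{-\gamma}<\Lambda<\rho^{-1/2}$. Put

$$
H=2\Lambda/\rho,\qquad z=\Big(\frac14,\,1+\frac1{4H},\,0\Big),\qquad S(x)=z+\rho\,(x_3,x_1,x_2).
$$

The map $S$ is a similarity of ratio $\rho$, and $S(K)\subset\operatorname{int}K$. Moreover, $S(K)$ meets the half space $\{x_3\le0\}$ only in the segment $S([P_1,P_2])$. Let $Q$ be the closure of $K\setminus S(K)$.

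**Lemma 4** *For small $\eta>0$ there is a triangulation $\mathcal L_\eta$ of $Q$ that induces $\mathcal B$ and $S(\mathcal B)$ on the two boundary components. It has the following properties, with $C$ independent of $\eta$.*

*(i) Every continuous piecewise linear $v$ satisfies $|\kappa(v\circ S)-\Lambda\kappa(v)|\le C\eta^{1/2}\|\nabla v\|_{2,Q}$.*

*(ii) There is such a function $w$ with $\kappa(w)=1$, $\kappa(w\circ S)=\Lambda$ and $\|\nabla w\|_{2,Q}\le C$. Its boundary values do not depend on $\eta$.*

*Proof. Step 1. Three hinged plates.* Let $D$ be the triangle with vertices $P_1$, $P_2$, $(0,4,0)$. Apart from its edge $[P_1,P_2]$, it lies in $\operatorname{int}K$. On $D$ consider

$$
\omega(x)=\max\{x_1,\,-x_1,\,H(x_2-1)\}.
$$

Let $D_1,D_2,D_3$ be the convex polygons on which the respective terms attain the maximum.

Every continuous function $v$ on $D$ that is affine on each $D_i$ has the form $\ell+t\omega$, with $\ell$ affine and $t\in\mathbb R$. Indeed, $\ell$ and $t$ can be chosen so that this holds on $D_1\cup D_2$. The difference then vanishes on two non-collinear edges of $D_3$, and hence on $D_3$.

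The point $S(P_0)=z$ lies on the common edge of $D_1$ and $D_3$, while $S(P_1)\in D_1$ and $S(P_2)\in D_3$. We compute $\kappa(\omega)=2$ and $\kappa(\omega\circ S)=H\rho=2\Lambda$. Therefore

$$
\kappa(v\circ S)=\Lambda\kappa(v)\quad\text{for every continuous }v\text{ that is affine on each }D_i. \tag{9.1}
$$

*Step 2. The triangulation.* Choose a triangulation $\mathcal D$ of $D$ in which each $D_i$ is a union of triangles and the four segments $[P_0,P_j]$, $S([P_0,P_j])$, $j=1,2$, are edges. Let $O=(0,2,-1/8)\in\operatorname{int}K$. The pyramid over $D$ with apex $O$ meets $\partial K$ only in $[P_1,P_2]$, and it meets $S(K)$ only in $S([P_1,P_2])$. Hence the cones over $\mathcal D$ with apex $O$, together with $\mathcal B$ and $S(\mathcal B)$, form a simplicial complex. By Bing's theorem it extends to a triangulation of $Q$.

In this triangulation each convex pyramid $C_i=\operatorname{conv}(D_i\cup\{O\})$ is a union of elements. Choose $q_i$ in the relative interior of $D_i$, on no line that contains an edge of $\mathcal D$. For small $\eta$ the point $O_i=q_i-(0,0,\eta)$ is interior to $C_i$. Replace the elements in $C_i$ by the cones with apex $O_i$ over the triangles of $\partial C_i$. This defines $\mathcal L_\eta$. As $\eta\to0$, only the cones over the triangles of $\mathcal D$ degenerate.

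*Step 3. Proof of (i).* For a triangle $F\subset D_i$ of $\mathcal D$, let $\ell_F$ be the affine function on the plane $x_3=0$ that equals $v$ on $F$. The cone over $F$ has volume $\eta|F|/3$, and on it $D_3v=(\ell_F(q_i)-v(O_i))/\eta$, where $D_3$ here denotes the derivative in $x_3$. Hence

$$
|\ell_F(q_i)-\ell_{F'}(q_i)|\le C\eta^{1/2}\|\nabla v\|_{2,Q}\qquad\text{for }F,F'\subset D_i. \tag{9.2}
$$

Suppose that all these differences vanish. For adjacent $F,F'\subset D_i$, the functions $\ell_F$ and $\ell_{F'}$ then agree on an edge and at a point off its line, so they coincide. Thus $v$ is affine on each polygon, and (9.1) applies.

It follows that, on the space of piecewise linear functions on $\mathcal D$, the functional $\kappa(v\circ S)-\Lambda\kappa(v)$ is a linear combination of the differences in (9.2). The coefficients do not depend on $\eta$, which proves (i).

*Step 4. Proof of (ii).* Let $w=\omega/2$ at the vertices of $\mathcal D$, let $w(O_i)=\omega(q_i)/2$, and let $w=0$ at all other vertices. On the degenerating elements $w$ does not depend on $x_3$. Its gradient is therefore bounded uniformly in $\eta$, and its kinks are $1$ and $\Lambda$ by Step 1. □

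Let $\mathcal M_0$ be the mesh of $K$ obtained by splitting each of its two halves into four tetrahedra at the barycenter. Define

$$
\mathcal M_N=\mathcal L_\eta\cup S(\mathcal M_{N-1}),\qquad N\ge1 .
$$

For fixed $\eta$ these conforming meshes contain only finitely many shapes, so they are shape regular uniformly in $N$. Their smallest diameter is comparable to $\rho^N$.

For a constant symmetric positive definite matrix $B$, call a piecewise linear $v$ on $\mathcal M_N$ *$B$-harmonic* if $\int_KB\nabla v\cdot\nabla\chi\,dx=0$ for all piecewise linear $\chi$ that vanish on $\partial K$. Affine functions are $B$-harmonic.

**Proposition 1** *Let $b\ge1$. One can fix $\eta$ so that the following holds, with constants independent of $N$.*

*(i) There is a piecewise linear $w_N$ on $\mathcal M_N$ with $\kappa(w_N)=1$ and $\|\nabla w_N\|_{2,K}\le C$, whose trace on $\partial K$ does not depend on $N$.*

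*(ii) If $I\le B\le bI$, $v$ is $B$-harmonic on $\mathcal M_N$, and $t\in\mathbb R$, then*

$$
\max_{T\in S^N(\mathcal M_0)}|\langle v\rangle_T-t|\ge c\,\rho^{-\gamma N}|\kappa(v)|. \tag{9.3}
$$

*Proof.* By Lemma 4(ii), $w\circ S=\Lambda w+\ell$ on $\partial K$, with $\ell$ affine and independent of $\eta$. Let $w_0$ be a fixed piecewise linear extension of $w|_{\partial K}$ to $\mathcal M_0$. Put $w_N=w$ on $Q$ and $w_N=(\Lambda w_{N-1}+\ell)\circ S^{-1}$ on $S(K)$. Scaling in three dimensions gives

$$
\|\nabla w_N\|_{2,K}\le C+\Lambda\rho^{1/2}\|\nabla w_{N-1}\|_{2,K}.
$$

Since $\Lambda\rho^{1/2}<1$, we get $\|\nabla w_N\|_{2,K}\le C_1$, with $C_1$ independent of both $N$ and $\eta$. This proves (i).

Let $v$ be $B$-harmonic and $N\ge1$. Subtracting an affine function changes no kink, so for the next estimate we may assume $v=\kappa(v)w_N$ on $\partial K$. As $v$ minimizes the energy for its boundary values, $\|\nabla v\|_{2,K}\le b^{1/2}C_1|\kappa(v)|$. Lemma 4(i) now gives

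$$
|\kappa(v\circ S)|\ge(\Lambda-C\eta^{1/2})|\kappa(v)|\ge\rho^{-\gamma}|\kappa(v)|,
$$

provided that $\eta$ is fixed small enough.

The function $v\circ S$ is $B'$-harmonic on $\mathcal M_{N-1}$, where $B'$ is orthogonally similar to $B$. By induction, $|\kappa(v\circ S^N)|\ge\rho^{-\gamma N}|\kappa(v)|$.

Finally, $v\circ S^N-t$ is harmonic on $\mathcal M_0$ for a constant matrix, and is therefore affine on each half of $K$. It is determined by its eight element means, because the four element barycenters in each half are affinely independent. Its kink is thus bounded by a constant times the largest modulus of these means, which proves (9.3). □

### 9.2 The counterexample

Let $n=3$, $A=-\Delta$, $f=0$, $[\alpha,\beta]=[-1,1]$, and

$$
L(x,y,u)=g(x)y+\tfrac12u^2,\qquad g\in L^p(\Omega). \tag{9.4}
$$

Then **A1**-**A2** hold, and (SSC) holds with $\delta=1$. Let $\varphi\in H_0^1(\Omega)$ solve $-\Delta\varphi=g$. If $\|\varphi\|_\infty\le1/2$, the unique solutions of $(P)$ and $(P_h)$ are

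$$
\bar u=-\varphi,\qquad\bar u_h|_{\hat T}=\operatorname{Proj}_{[-1,1]}\big(-\langle R_h\varphi\rangle_T\big). \tag{9.5}
$$

**Theorem 6** *Let $\Omega\subset\mathbb R^3$ be as in Section 2, and consider the problem given by (9.4).*

*(a) There are $g\in C_c^\infty(\Omega)$ and a sequence of meshes satisfying (M1)-(M2), with $h\to0$, such that*

$$
\|\bar u-\bar u_h\|_\infty\ge\tfrac12\qquad\text{and}\qquad\|R_h\varphi\|_\infty\to\infty .
$$

*(b) Let $3<p<\infty$, $\mu>3-6/p$, $\lambda=(5-6/p-\mu)/2$ and $\nu>0$. There are $g\in L^p(\Omega)$ and a sequence of meshes satisfying (M1)-(M2), with $h\to0$ and $ch^\mu\le h_{\min}\le Ch^\mu$, such that*

$$
\|\bar u-\bar u_h\|_\infty\ge c\min\{1,h^{\lambda+\nu}\}.
$$

*Proof. Step 1. A reference element.* Fix a tetrahedron $T_*$ with $K$ in its interior. By Bing's theorem, the closure of $T_*\setminus K$ has a triangulation $\mathcal O$ that induces $\mathcal B$ on $\partial K$ and does not subdivide the faces of $T_*$. Put $\mathcal M_N^*=\mathcal O\cup\mathcal M_N$.

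Integration against functions in $C_c^\infty(\operatorname{int}T_*\setminus K)$ separates the points of the finite dimensional space of piecewise linear functions on $\mathcal O$. Hence there is such a function $g_*$ with $\int g_*\chi\,dx=\kappa(\chi)$ for all $\chi$ in that space.

For $I\le B\le bI$, let $G$ be piecewise linear on $\mathcal M_N^*$, vanish on $\partial T_*$, and satisfy

$$
\int_{T_*}B\nabla G\cdot\nabla\chi\,dx=\int_{T_*}g_*\chi\,dx=\kappa(\chi)
$$

for all $\chi$ of the same kind. Then $G$ is $B$-harmonic on $\mathcal M_N$. Moreover,

$$
\kappa(G)=\sup_{\chi\ne0}\frac{\kappa(\chi)^2}{\int_{T_*}B\nabla\chi\cdot\nabla\chi\,dx}\ge c, \tag{9.6}
$$

uniformly in $N$ and $B$. To see the inequality, take $\chi=w_N$ in $K$ and $\chi=0$ at the remaining vertices.

*Step 2. Meshes and data.* Start with a shape regular, quasi-uniform family satisfying (M1). Choose pairwise disjoint balls in a compact subset of $\Omega$. For each $k$, choose a mesh of size $h_k\le2^{-k}$ with an element $T_k$ inside the $k$-th ball, and an affine bijection $\Phi_k:T_*\to T_k$. The matrices

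$$
B_k=\|D\Phi_k\|^2\,D\Phi_k^{-1}D\Phi_k^{-\top}
$$

satisfy $I\le B_k\le bI$ for a fixed $b$. Given $\gamma$, we fix $\eta$ as in Proposition 1.

In the $k$-th mesh, replace $T_k$ by $\Phi_k(\mathcal M^*_{N_k})$, with $N_k$ to be chosen. The new meshes are conforming and satisfy (M1)-(M2). Their size $h$ is comparable to $h_k$, and $h_{\min}$ is comparable to $h_k\rho^{N_k}$. Put

$$
g=c_*\sum_kA_k\,g_*\circ\Phi_k^{-1}.
$$

The numbers $A_k>0$ will be chosen so that $g\in L^p(\Omega)$, and then $c_*>0$ so that $\|\varphi\|_\infty\le1/2$.

*Step 3. The lower bound.* On the $k$-th mesh the faces of $T_k$ are not subdivided, so $R_h\varphi$ agrees on $\partial T_k$ with an affine function. Only the $k$-th term of $g$ is nonzero in $T_k$. Testing with functions supported in $T_k$, we obtain

$$
(R_h\varphi)\circ\Phi_k=\ell_k+c_*A_k\|D\Phi_k\|^2\,G ,
$$

where $\ell_k$ is affine and $G$ is the function of Step 1 for $B=B_k$ and $N=N_k$. Fix $x_k\in T_k$. By (9.3) and (9.6), some element $T\subset T_k$ satisfies

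$$
|\langle R_h\varphi\rangle_T-\varphi(x_k)|\ge cA_kh_k^2\rho^{-\gamma N_k}. \tag{9.7}
$$

Since $\varphi$ is Lipschitz and $|\varphi|\le1/2$, formula (9.5) gives

$$
\|\bar u-\bar u_h\|_\infty\ge\min\big\{\tfrac12,\ cA_kh_k^2\rho^{-\gamma N_k}-Ch_k\big\}. \tag{9.8}
$$

*Step 4. Choice of the parameters.* For (a), take $\gamma=1/4$ and $A_k=h_k^k$. The series for $g$ then converges with all its derivatives. Choose $N_k$ so that $A_kh_k^2\rho^{-\gamma N_k}\to\infty$. Both assertions follow from (9.7) and (9.8), after discarding finitely many meshes.

For (b), note that $\mu>1$ and $\lambda<1$. We may decrease $\nu$ so that $\lambda+\nu<1$. Take $A_k=h_k^{-3/p+\nu/2}$, so that $\|g\|_p^p\le C\sum_kh_k^{p\nu/2}<\infty$. Choose $\gamma\in(0,1/2)$ with $(1/2-\gamma)(\mu-1)\le\nu/2$, and $N_k$ with $\rho^{N_k}$ comparable to $h_k^{\mu-1}$. Then

$$
A_kh_k^2\rho^{-\gamma N_k}\ge ch_k^{2-3/p+\nu/2-\gamma(\mu-1)}\ge ch_k^{\lambda+\nu},
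$$

and (9.8) proves the claim for large $k$. □

**Remark 2** Let $h_{\min}$ be comparable to $h^\mu$. Under its assumptions, Theorem 5 gives order $1$ for $\mu\le3-6/p$, and order $(5-6/p-\mu)/2$ for $3-6/p<\mu<5-6/p$. By Theorem 6(b), the latter order cannot be improved in the class of shape regular families, and for $\mu>5-6/p$ uniform convergence can fail. Proposition 1 also shows that the weak discrete maximum principle of [18, 24] does not extend to all shape regular tetrahedral meshes.

**Remark 3** The shape regularity constant in Theorem 6 is fixed along each sequence, but it depends on $\gamma$ and we have not estimated it. The theorem makes no assertion about special families, such as those generated by bisection. Anisotropic tetrahedra are not covered by Theorem 5.
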